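# Superlinear convergence of linesearch-based Rosenbrock methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the rate of convergence of Rosenbrock's method of rotating coordinates. The main result concerns strongly convex functions with locally Lipschitz Hessian, in any dimension. If the line searches minimize the objective plus a vanishing quadratic term, and a random scaling and a randomized restart are added, then the method converges Q-superlinearly from every starting point, with probability one. Each cycle still consists of $n$ line searches and one rotation, and no curvature is stored. For the classical method with exact line searches, we prove superlinear convergence and alignment with the principal axes in two cases: from almost every start on non-isotropic convex quadratics in the plane, and from an open set of starts in any dimension, under a condition on the spectrum. Finally, on convex quadratics with simple spectrum and generic starting point, a variant with several sweeps per rotation needs a number of line searches polynomial in $n$ and in the logarithms of the data, including the condition number $\kappa$. With fixed axes, $\Omega(\sqrt\kappa)$ line searches can be necessary.

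**Keywords** Derivative-free optimization · Coordinate rotation · Rosenbrock method · Superlinear convergence · Inverse iteration · Proximal point method

## 1 Introduction

We are concerned with the problem $\min_{x\in R^n}f(x)$, $n\ge2$, when $f$ can be evaluated but its derivatives cannot. One of the oldest tools for this problem is the rotation of Rosenbrock [15]. After a cycle of searches along $n$ orthogonal axes, the axes are turned so that the first one points along the displacement just made. The version with line searches is due to Davies, Swann and Campey [16].

Grippo and Rinaldi [8] built globally convergent nonmonotone algorithms around this rotation and found that it clearly improves on coordinate search. Their analysis, like that in [2], only uses the fact that the axes stay orthonormal, so it applies equally well when the rotation is omitted. The usual explanation of the improvement, which goes back to the 1960s (see, e.g., [5,13]), is that the axes line up with the principal axes of the Hessian. We know of no proof of this claim, and of no rate of convergence that shows a benefit of the rotation.

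Our objective is to supply such results for strongly convex functions with locally Lipschitz Hessian. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the Hessian at the minimizer, and let $\kappa=\lambda_n/\lambda_1$.

1. *Exact line searches.* On a quadratic in the plane with $\kappa>1$, from almost every initial point and pair of axes, the axes converge to the principal axes and cycle $k$ multiplies the gradient norm by $O(\kappa^{-k})$ (Theorem 3). In any dimension, alignment and superlinear convergence hold on an open set of initial data, provided that $\lambda_2/\lambda_1$ exceeds one and is smaller than every other ratio $\lambda_{j+1}/\lambda_j$ (Theorem 4).

2. *Regularized line searches.* Suppose that the eigenvalues are distinct, and add to each line search a term $\mu_k\alpha^2/2$, with $\mu_k$ initially large and slowly decreasing to zero. Then alignment and superlinear convergence hold for *arbitrary* initial axes. The initial error must have a nonzero component on each principal axis, and must be small unless $f$ is quadratic (Theorem 5).

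3. *Global convergence.* With a random scaling and randomized restarts, the regularized method converges Q-superlinearly with probability one. This holds from every starting point, for every function in our class, and without any knowledge of its constants (Theorem 7).

4. *Ill-conditioning.* Consider quadratics with spectrum in $[1,N]$, whose eigenvalue gaps and relative initial error components are at least $1/N$. With several sweeps per rotation, a number of line searches polynomial in $n$, $\log N$ and $\log(1/\varepsilon)$ gives relative accuracy $\varepsilon$ (Theorem 8). With fixed axes, $\Omega(\sqrt N)$ line searches can be necessary.

The common mechanism is that the axes are the Gram–Schmidt basis of the last displacements, and that these displacements can form an inverse iteration for the Hessian. The rotation then acts as subspace iteration, which underlies the QR algorithm [17]. The difficulty is that a sweep solves the relevant linear system only approximately, while the last axes depend on very small components of the displacements. We show that the error of a sweep respects the scale of every component.

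Fast derivative-free methods have long been obtained by constructing conjugate directions [13] or by estimating curvature [3,6,7,11]. We do not claim to outperform them. What is new here is that the rotation alone, which sees only displacements, produces superlinear convergence. Results of a similar nature for gradient methods include the planar analyses of the Barzilai–Borwein method [1] and of Shor's algorithm [4], and the analysis of cyclic steepest descent in [10]. Regularized line searches are a known safeguard for Gauss–Seidel methods [9], derived from the proximal point method [14]. The behavior of the unmodified method from a generic start in dimension $n\ge3$ remains open.

Section 2 defines the algorithms and Sect. 3 collects two basic facts. Sections 4 and 5 treat exact and regularized line searches. Section 6 contains the global result, Sect. 7 the polynomial bound, and Sect. 8 some open questions.

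## 2 A conceptual scheme of the algorithms

The following condition is in force throughout.

**Assumption 1** The function $f$ is strongly convex and twice differentiable, and $\nabla^2f$ is locally Lipschitz continuous.

A *frame* is an ordered orthonormal basis $D=(d^1,\dots,d^n)$, whose signs play no role. It is determined by the subspaces $F^j=\operatorname{span}(d^1,\dots,d^j)$, with $F^0=\{0\}$. We denote by $P^j$ the orthogonal projector onto $F^j$.

> **Major step with parameter $\mu\ge0$**
>
> *Data.* A point $x$ and a frame $D$. Set $y^0=x$.
>
> *(a) Basic search (sweep).* For $i=1,\dots,n$ compute
> $$\sigma^i=\arg\min_\alpha\Big\{f(y^{i-1}+\alpha d^i)+\frac\mu2\alpha^2\Big\},\qquad y^i=y^{i-1}+\sigma^id^i .$$
> Set $x_+=y^n$ and $s=x_+-x$.
>
> *(b) Rotation.* Define the new frame by
> $$F_+^j=F^{j-1}+\operatorname{span}(s)\ \text{ if } s\notin F^{j-1},\qquad F^j_+=F^j\ \text{ otherwise.}\tag{1}$$

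When all $\sigma^i$ are nonzero, (1) is the Gram–Schmidt orthogonalization of the vectors $\sum_{i\ge j}\sigma^id^i$ used in [8,15]. For zero steps we follow the form of Palmer [12].

The choice $\mu=0$ gives the classical method with exact line searches. For $\mu>0$ we have $f(y^i)\le f(y^{i-1})-\frac\mu2(\sigma^i)^2$, which is the sufficient decrease condition of [8] with constant $\mu/2$. We count line searches rather than function values. On a quadratic, each line search needs two new values.

Subscripts $k$ count major steps, so that $s_k=x_{k+1}-x_k$. By (1), $s_{k-1}\in F_k^1$ and $F_{k-1}^{j-1}\subset F_k^j$. Hence
$$F_k^j=\operatorname{span}(s_{k-1},\dots,s_{k-j})\quad\text{whenever these vectors are independent.}\tag{2}$$

Let $x^*$ be the minimizer and $A=\nabla^2f(x^*)$. The major step commutes with translations and orthogonal maps, so in the analysis we take $x^*=0$ and $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Let $\Pi^j$ be the projector onto the first $j$ principal axes $e_1,\dots,e_j$. We say that *the axes align* if $P_k^j\to\Pi^j$ for all $j$, that is, if $d_k^j\to e_j$ up to sign.

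Vectors are multiplied, divided and raised to powers componentwise, and $\mathbf 1=(1,\dots,1)$. We write $g_k=Ax_k$. In the proofs of Sects. 4 and 5 we divide $f$ and $\mu$ by $\lambda_1$, so that $\lambda_1=1$.

## 3 Line searches and scaled projectors

The steps of a sweep satisfy $(d^i)^T\nabla f(y^i)+\mu\sigma^i=0$, with $y^i=x+P^is$. For $\|x\|\le1$, the inequality $f(y^i)\le f(x)$ gives $\|y^i\|=O(\|x\|)$, so $\nabla f(y^i)=Ay^i+O(\|x\|^2)$. Multiplying the $i$-th equation by $d^i$ and summing, we get
$$(A+\mu I-U)s=-Ax+r,\qquad Ax_+=(U-\mu I)s+r,\tag{3}$$
where $\|r\|=O(\|x\|^2)$ and
$$U=\sum_{j=1}^{n-1}U^j,\qquad U^j=(P^j-P^{j-1})A(I-P^j)=(I-P^{j-1})P^jA(I-P^j).$$
If $f$ is quadratic, (3) holds for all $x$ with $r=0$.

For a vector $w$ with nonzero entries, put $t_j(w)=|w_{j+1}/w_j|$ and $t(w)=\max_jt_j(w)$. *Scaling by $w$* replaces a vector $v$ by $\hat v=v/w$ and a matrix $M$ by $\hat M=\operatorname{diag}(w)^{-1}M\operatorname{diag}(w)$. It leaves $A$ unchanged.

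**Lemma 2** *Suppose that $t(w)\le T$ and that the scaled subspace $\hat F^j$ is the range of $\binom IH$, where $H\in R^{(n-j)\times j}$ and $\|H\|\le T$. Then, with $C$ depending only on $A$ and $T$,*
$$\|\hat P^j\|\le C,\qquad\|\hat P^jA(I-\hat P^j)\|\le Ct_j(w)^2,\qquad\|P^j-\Pi^j\|\le Ct_j(w).$$
*If the hypothesis holds for $j$ and also for $j-1$ (when $j>1$), then $\|\hat U^j\|\le Ct_j(w)^2$.*

*Proof* Write $\operatorname{diag}(w)=\operatorname{diag}(W_1,W_2)$, with $W_1$ of order $j$. Then $F^j$ is the graph of $G=W_2HW_1^{-1}=O(t_j)$, which gives the third bound. Scaling the formula $P^j=\binom IG(I+G^TG)^{-1}(I\ \ G^T)$ yields
$$\hat P^j=\binom IH(I+KH)^{-1}(I\ \ K),\qquad K=W_1^{-2}H^TW_2^2=O(t_j^2).$$
The matrix $I+KH$ is bounded and similar to $I+G^TG$. Its determinant is thus at least one, and its inverse is bounded. It follows that $\hat P^j=Q+O(t_j^2)$, where $Q=\binom IH(I\ \ 0)$. Since $A$ is diagonal, $QA(I-Q)=0$. This proves the first two bounds, and the last assertion follows from the second expression of $U^j$. □

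## 4 Rosenbrock method with exact line searches

In this section $\mu=0$. We begin with the plane, where a global analysis is possible.

**Theorem 3** *Let $n=2$ and $f(x)=\frac12x^TAx$, with $A=\operatorname{diag}(1,\kappa)$ and $\kappa>1$. Let $d_0^1=(\cos\varphi_0,\sin\varphi_0)$.*

*(i) For almost every $(x_0,\varphi_0)$ the axes align, and there is $C$, depending on $\kappa$ and the initial data, such that $\|g_{k+1}\|\le C\kappa^{-k}\|g_k\|$ for all $k$.*

*(ii) For every $\delta>0$ there are $C$ and $\kappa_0$, depending only on $\delta$, with the following property. If $\kappa\ge\kappa_0$, $x_0\neq0$, and $|\sin\varphi_0|$, $|\cos\varphi_0|$, $|x_{0,2}|/\|x_0\|$ are at least $\delta$, then*
$$\|g_2\|\le C\|g_0\|,\qquad\|g_{k+1}\|\le C(2/\kappa)^{k-2}\|g_k\|\quad(k\ge2).$$

*Proof* Let the frame be $d_k=(\cos\varphi_k,\sin\varphi_k)$, $d_k^\perp=(-\sin\varphi_k,\cos\varphi_k)$. Put $\bar a=(\kappa+1)/2$ and $\bar b=(\kappa-1)/2$. In this frame $A$ has diagonal entries $a_k,c_k\in[1,\kappa]$ and off-diagonal entry $b_k$, where
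$$a_k=\bar a-\bar b\cos2\varphi_k,\qquad c_k=\bar a+\bar b\cos2\varphi_k,\qquad b_k=\bar b\sin2\varphi_k .$$

Excluding a null set, assume $g_0^Td_0\ne0$, and write $g_k=\gamma_k(d_k-X_kd_k^\perp)$. The sweep gives
$$\sigma^1=-\gamma_k/a_k,\qquad\sigma^2/\sigma^1=X':=-(a_kX_k+b_k)/c_k,\qquad g_{k+1}=b_k\sigma^2d_k .$$
The new first axis is parallel to $d_k+X'd_k^\perp$, so $d_k$ is parallel to $d_{k+1}-X'd_{k+1}^\perp$. Hence, until the minimizer is reached,
$$X_{k+1}=-\frac{a_kX_k+b_k}{c_k},\qquad\varphi_{k+1}=\varphi_k+\arctan X_{k+1},\tag{4}$$
$$\|g_{k+1}\|\le\frac{|b_kX_{k+1}|}{a_k}\,\|g_k\|.\tag{5}$$
Formula (4) defines a diffeomorphism $\mathcal T$ of the cylinder $(R/\pi Z)\times R$, whose Jacobian has modulus $a_k/c_k$. We study its orbits for all $k$. Termination requires $b_kX_{k+1}=0$ for some $k$, so it occurs only on a null set.

Let $Z_k=d_k^T(\bar aI-A)(d_k-X_kd_k^\perp)=\bar a-a_k+b_kX_k$. We have
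$$\sqrt{1+X_{k+1}^2}\;d_{k+1}=d_k+X_{k+1}d_k^\perp,\qquad\sqrt{1+X_{k+1}^2}\;d_k=d_{k+1}-X_{k+1}d_{k+1}^\perp .$$
Computing $d_{k+1}^TAd_k^\perp$ and $d_{k+1}^T(\bar aI-A)d_k$ in the two frames gives
$$a_{k+1}X_{k+1}+b_{k+1}=b_k+c_kX_{k+1},$$
$$Z_{k+1}=\bar a-a_k-b_kX_{k+1}=\bar b\sqrt{1+X_{k+1}^2}\,\cos(\varphi_k+\varphi_{k+1}).$$
Together with (4) and $(\bar a-a_k)^2+b_k^2=\bar b^2$, these relations yield three identities:
$$c_{k+1}X_{k+2}=a_kX_k,\tag{6}$$
$$c_kZ_{k+1}=a_kZ_k+(\bar a-a_k)^2+\bar b^2,\tag{7}$$
$$c_{k+1}-a_k=\bar b(\cos2\varphi_k+\cos2\varphi_{k+1})=\frac{2Z_{k+1}}{1+X_{k+1}^2}.\tag{8}$$

(i) Suppose first that $Z_l\ge0$ for some $l$. By (7), $Z_k\ge\bar b^2/\kappa$ for all $k>l$. By (8) and (6), $|X_{k+2}|\le|X_k|$ for $k\ge l$, so $\{X_k\}$ is bounded. Then (8) shows that $a_k/c_{k+1}$ stays below a constant smaller than one for $k\ge l$.

Therefore $X_k$ and $b_k=-a_kX_k-c_kX_{k+1}$ tend to zero geometrically, and $\varphi_k$ converges geometrically. The limit axis is an eigenvector. It is $e_1$, because $\bar a-a_k=Z_k-b_kX_k$ is eventually positive. Thus $a_k/c_{k+1}\to1/\kappa$ geometrically. By (6), both $X_k$ and $b_k$ are $O(\kappa^{-k/2})$, and (5) gives the rate.

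It remains to show that the set $\mathcal N$ of initial pairs $(\varphi_0,X_0)$ with $Z_k<0$ for all $k$ is null. Let $J_k=\prod_{j<k}a_j/c_j$ be the modulus of the Jacobian of $\mathcal T^k$. By (7),
$$\frac{Z_{k+1}}{J_{k+1}}\ge\frac{Z_k}{J_k}+\frac{\bar b^2}{\kappa J_k},\qquad\text{so that}\qquad\sum_k\frac1{J_k}\le\frac{\kappa|Z_0|}{\bar b^2}\quad\text{on }\mathcal N.\tag{9}$$
On the other hand, every orbit satisfies $|c_{k+1}-a_k|\le2\bar b(1+X_{k+1}^2)^{-1/2}$ and $|X_k|\le\kappa|X_{k+1}|+\bar b$. Hence (6) gives $|X_{k+2}|\le|X_k|+2\bar b(\kappa+\bar b)$.

Let $E$ be a bounded measurable subset of $\mathcal N$. By the last inequality, $\int_EJ_k=\operatorname{area}(\mathcal T^kE)\le C(k+1)$. The Cauchy–Schwarz inequality gives
$$\int_E\frac1{J_k}\ge\frac{\operatorname{area}(E)^2}{C(k+1)}.$$
By (9) the left sides have a finite sum, so $\operatorname{area}(E)=0$.

(ii) Here constants depend only on $\delta$. Take $\|x_0\|=1$ and $|\varphi_0|<\pi/2$. Then $|\gamma_0|\ge\kappa\delta^2-1$ and $c_0\ge\kappa\delta^2$. Since $a_0c_0-b_0^2=\kappa$, formula (4) gives
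$$X_1=\frac{\kappa\,x_0^Td_0^\perp}{c_0\gamma_0}=O(1/\kappa).$$
Hence $\varphi_1=\varphi_0+O(1/\kappa)$, $X_2=-\tan\varphi_1+O(1/\kappa)$ and $\varphi_2=O(1/\kappa)$. In turn, $b_2=O(1)$ and $X_3=O(1/\kappa)$.

Put $\rho=2/\kappa$. If $|\varphi_k|,|\varphi_{k+1}|\le1/(2\sqrt\kappa)$, then $a_k\le2$ and $a_k/c_{k+1}\le\rho$. For large $\kappa$, induction with (6) and (4) therefore gives, for $k\ge2$,
$$|X_k|\le C\rho^{\lfloor(k-1)/2\rfloor},\qquad\varphi_k=O(1/\kappa).$$
Consequently $|b_k|\le2|X_k|+\kappa|X_{k+1}|=O(\rho^{\lfloor k/2\rfloor-1})$, and (5) proves the claim for $k\ge2$. For $k=0,1$, both $b_k/a_k$ and $X_{k+1}$ are $O(1)$. □

Thus, in case (ii), a larger condition number gives a better bound. If the rotation is omitted, every sweep after the first multiplies the gradient by $b_0^2/(a_0c_0)\ge1-1/(\delta^4\kappa)$.

The next result shows that the mechanism is present in every dimension, and for nonquadratic functions.

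**Theorem 4** *Suppose that $1<\lambda_2/\lambda_1<\lambda_{j+1}/\lambda_j$ for $2\le j\le n-1$ (for $n=2$, only that $\lambda_1<\lambda_2$). Then there is a nonempty open set of pairs $(x_0,D_0)$ from which the axes align and $\|x_{k+1}\|/\|x_k\|$ lies between two positive multiples of $(\lambda_1/\lambda_2)^k$.*

*Proof* Put $q=\lambda_1/\lambda_2$ and $p=\max_{j\ge2}\lambda_j/\lambda_{j+1}<q$, with $p=0$ if $n=2$. Let $w_k=(\lambda_i^{-k/2})_{i=1}^n$. Call $v$ *$\eta$-close* to $w$ if $v=c\,w(\mathbf 1+\zeta)$, with a scalar $c\ne0$ and $\|\zeta\|_\infty<\eta$.

Fix a small $\eta$, and start the iteration counter at a large index $k_0$. Choose a small vector $x_{k_0}$ that is $\eta$-close to $w_{k_0}$. For $k_0-n<j<k_0$ choose auxiliary vectors $s_j$ that are $\eta$-close to $w_j$, and let $D_{k_0}$ be the frame defined by (2). These pairs $(x_{k_0},D_{k_0})$ fill an open set.

Assume inductively that $x_k$ is $2\eta$-close to $w_k$, and that $s_j$ is $2\eta$-close to $w_j$ for $k-n<j<k$. Scale by $w_k$. Then $\hat s_{k-i}$ is proportional to a vector with entries $\lambda_l^{i/2}(1+O(\eta))$. The leading minors of $(\lambda_l^{i/2})_{l,i}$ are nonzero multiples of Vandermonde determinants, so (2) and Lemma 2 apply. We obtain
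$$\hat U^1=O(q^k),\qquad\hat U^j=O(p^k)\quad(j\ge2).$$
With $\rho_k=\kappa^{k/2}\|x_k\|$, we also have $r/x_k=O(\rho_k)$. Hence (3) gives
$$s_k=-x_k\big(\mathbf 1+O(q^k+\rho_k)\big),\qquad Ax_{k+1}=U^1s_k+x_k\,O(p^k+\rho_k).$$

Let $u$ and $v$ be $s_{k-1}$ and $s_k$, normalized to have first entry one. Then $U^1v=\beta u$, where
$$\beta\|u\|^4=\|u\|^2u^TAv-(u^TAu)(u^Tv)=\sum_{i<j}(\lambda_j-\lambda_i)u_iu_j(u_iv_j-u_jv_i).$$
The term $(i,j)=(1,2)$ equals $(\lambda_2-1)q^{k-1}(\sqrt q-1+O(\eta))$. The other terms are $O(p^kq^k)$. Thus $|\beta|$ is comparable to $q^k$, and
$$x_{k+1}=s_{k,1}\,\beta\,(A^{-1}u)\big(\mathbf 1+O((p/q)^k+\rho_k/q^k)\big).$$

It follows that $\|x_{k+1}\|$ is comparable to $q^k\|x_k\|$. For large $k_0$, the quantity $\rho_k/q^k$ is therefore at least halved at every step. The relative errors $q^k+\rho_k+(p/q)^k+\rho_k/q^k$ then have an arbitrarily small sum, if $k_0$ is large and $x_{k_0}$ is small. Since $A^{-1}w_{k-1}=w_{k+1}$, this closes the induction. Alignment follows from Lemma 2, because $t(w_k)\to0$. □

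## 5 Rosenbrock method with regularized line searches

In Theorem 4 the inverse iteration is driven by the term $U^1s$ of (3), and the spectral condition makes this term dominant. With $\mu>0$, the term $-\mu s$ can play the same role for any simple spectrum. We compare the method with the exact proximal point sequence
$$\bar x_0=x_0,\qquad\bar x_{k+1}=\mu_k(A+\mu_kI)^{-1}\bar x_k.\tag{10}$$

**Theorem 5** *Let $\lambda_1<\dots<\lambda_n$ and $R\ge1$. There are $\Gamma_0\ge2$ and $C$, depending only on $A$ and $R$, with the following property. Let $\Gamma\ge\Gamma_0$, and let the major steps use parameters with*
$$\mu_0\ge\Gamma,\qquad(1-1/\Gamma)\mu_k\le\mu_{k+1}\le\mu_k,\qquad\mu_k\to0 .$$
*Then there is $\delta>0$, with $\delta=\infty$ if $f$ is quadratic, such that for every initial frame and every $x_0$ satisfying*
$$0<\|x_0\|<\delta,\qquad\min_i|x_{0,i}|\ge\|x_0\|/R,\tag{11}$$
*we have $x_k=\bar x_k(\mathbf 1+\zeta_k)$ with $\|\zeta_k\|\le C/\Gamma$ for all $k$. Moreover the axes align, and*
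$$\lim_{k\to\infty}\frac{\|x_{k+1}\|}{\mu_k\|x_k\|}=\frac1{\lambda_1}.$$

Thus one sweep reproduces a full $n$-dimensional proximal step, with an accumulated relative error that stays small in every component.

When $\mu_k$ is large, consecutive displacements are nearly parallel, and the frame depends on their higher differences. We need norms that control these differences. Recall that $\lambda_1=1$, and put
$$z=(\lambda_i-1)_{i=1}^n,\qquad h_k=\frac1{1+\mu_k}.$$
Then $h_k\le h_{k+1}\le2h_k$. The vectors $\mathbf 1,z,\dots,z^{n-1}$ form a basis of $R^n$. For $0<h\le1$ and $0\le\nu\le n-1$, define
$$\Big|\sum_{i=0}^{n-1}c_iz^i\Big|_{h,\nu}=\sum_{i=0}^{n-1}|c_i|\,h^{-\min(i,\nu)},$$
and use the same symbol for the induced operator norm. Changing $h$ by a bounded factor changes the norm by a bounded factor. With constants depending only on $A$,
$$\|\phi\|\le C|\phi|_{h,\nu},\qquad|\phi|_{h,\nu}\le Ch^{-\nu}\|\phi\|,\qquad|\phi|_{h,\nu+1}\le h^{-1}|\phi|_{h,\nu},$$
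$$|\phi\psi|_{h,\nu}\le C|\phi|_{h,\nu}|\psi|_{h,\nu},\qquad|(\mathbf 1+hz)^{\pm1}|_{h,\nu}\le C .$$
The product bound is checked on monomials, using $\min(i,\nu)+\min(j,\nu)\ge\min(i+j,\nu)$. The last bound follows from $(\mathbf 1+hz)^{-1}=\sum_{i<n}(-hz)^i+O(h^n)$.

At step $k$ we scale by $g_k$ and measure the error of the sweep by
$$\varepsilon_k^{(\nu)}=\frac{|\hat U_k|_{h_k,\nu}}{\mu_k}+\frac{|\hat r_k|_{h_k,\nu}}{h_k\mu_k}.\tag{12}$$
Dropping the index $k$, the equations (3) become
$$(\operatorname{diag}(\mathbf 1+hz)-h\hat U)\hat s=-h(\mathbf 1-\hat r),\qquad g_+/g=(\hat U-\mu I)\hat s+\hat r .$$
Note that $h\mu\le1$. If $\varepsilon_k^{(\nu)}$ is below a constant depending on $A$, a Neumann series gives
$$g_{k+1}=h_k\mu_k\,\frac{g_k}{\mathbf 1+h_kz}\big(\mathbf 1+O(\varepsilon_k^{(\nu)})\big),\qquad s_k=-\frac{g_{k+1}}{\mu_k}\big(\mathbf 1+O(\varepsilon_k^{(\nu)})\big),\tag{13}$$
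with errors measured in $|\cdot|_{h_k,\nu}$. Without the error terms, this is (10).

The next lemma shows that accurate sweeps produce a frame in which the following sweep is accurate.

**Lemma 6** *There is $\eta_0>0$, depending only on $A$, with the following property. Let $k\ge n-1$ and $t(g_k)\le T$, and suppose that $\varepsilon_j^{(\nu)}\le\eta\le\eta_0$ for $k-n<j<k$. Then, with $C$ depending only on $A$ and $T$:*

*(a) if $\nu=n-1$, then $|\hat U_k|_{h_k,n-1}\le Ch_kt(g_k)^2$ and $\|P_k^j-\Pi^j\|\le Ct(g_k)$ for all $j$;*

*(b) if $\nu<n-1$, $\eta\le Th_k$, and all ratios $|g_{k,i}/g_{k,l}|$ are at most $T$, then $|\hat U_k|_{h_k,\nu+1}\le C$.*

*Proof* Write $h=h_k$. Put $\nu'=\nu$ in case (a) and $\nu'=\nu+1$ in case (b), and fix $1\le j\le\nu'$.

By (13), for $1\le i\le j$ the vector $s_{k-i}/g_k$ is proportional to
$$\prod_{l=1}^{i-1}(\mathbf 1+h_{k-l}z)+O(\eta),$$
with error measured in $|\cdot|_{h,\nu}$. The products are polynomials in $hz$ of degrees $0,\dots,j-1$. Their coefficients are bounded, and their leading coefficients are bounded away from zero. Hence $\hat F^j$ contains vectors $(hz)^i+O(\eta)$, for $0\le i<j$.

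Since $j-1\le\nu$, the coefficients of these vectors on $\mathbf 1,hz,\dots,(hz)^{j-1}$ form a matrix $I+O(\eta)$. Inverting it, we obtain a basis $b_0,\dots,b_{j-1}$ of $\hat F^j$ with
$$b_i-z^i\in\operatorname{span}(z^j,\dots,z^{n-1}),\qquad|b_i-z^i|_{h,\nu}\le C\eta h^{-i}.$$

This has two consequences. First, $\|b_i-z^i\|=O(\eta)$, because $\min(l,\nu)\ge i$ for $l\ge j$. So the leading $j\times j$ block of $(b_0,\dots,b_{j-1})$ is close to a nonsingular Vandermonde matrix. Lemma 2 applies and gives
$$\|\hat U^j\|\le Ct(g_k)^2,\qquad\|P^j-\Pi^j\|\le Ct(g_k).$$
Second, $|b_i|_{h,\nu'}\le Ch^{-i}$. In case (b) this uses $\eta\le Th$. We deduce that
$$|\psi|_{h,\nu'}\le Ch^{1-j}\|\psi\|\quad(\psi\in\hat F^j),\qquad\operatorname{dist}(\phi,\hat F^j)\le Ch^j|\phi|_{h,\nu'}\quad(\phi\in R^n).\tag{14}$$
For the first inequality, expand $\psi$ in the basis $b_i$, whose coefficients are $O(\|\psi\|)$. For the second, let $\phi=\sum c_iz^i$. The vector $\phi-\sum_{i<j}c_ib_i$ has $|\cdot|_{h,\nu'}$-norm $O(|\phi|_{h,\nu'})$ and contains only powers $z^l$ with $l\ge j$. Since $j\le\nu'$, its Euclidean norm is $O(h^j|\phi|_{h,\nu'})$.

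The operator $\hat U^j$ vanishes on $\hat F^j$ and takes its values in $\hat F^j$. By (14),
$$|\hat U^j\phi|_{h,\nu'}\le Ch^{1-j}\,t(g_k)^2\,h^j|\phi|_{h,\nu'}=Ch\,t(g_k)^2|\phi|_{h,\nu'} .$$
Summing over $j$ proves (a).

In case (b) we must also treat $j>\nu'$. Then $\hat U^j$ vanishes on $\hat F^{\nu'}$, and $\|\hat U^j\|\le C$ because the entries of $g_k$ are comparable. Hence $|\hat U^j\phi|_{h,\nu'}\le Ch^{-\nu'}h^{\nu'}|\phi|_{h,\nu'}$, which proves (b). □

*Proof of Theorem 5* Constants depend only on $A$ and $R$, and $\Gamma$ is large. We first take $f$ quadratic, so that $r_k=0$.

*The first $n^2$ steps.* For $k\le n^2$, we have $h_k=O(1/\Gamma)$ and $1/\mu_k\le2h_k$. The entries of $g_0$ are comparable, by (11). As long as those of $g_k$ are comparable, $\varepsilon_k^{(0)}=O(h_k)$ for any frame, and (13) changes their ratios by factors $1+O(1/\Gamma)$. So they remain comparable for $k\le n^2$.

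Applying Lemma 6(b) for $\nu=0,\dots,n-2$ in turn, we get
$$\varepsilon_k^{(\nu)}=O(h_k)\qquad\text{for }0\le\nu\le n-1,\quad\nu(n-1)\le k\le n^2 .$$
Let $\varepsilon_k$ denote $\varepsilon_k^{(0)}$ for $k<(n-1)^2$, and $\varepsilon_k^{(n-1)}$ afterwards. Then $\sum_{k\le n^2}\varepsilon_k=O(1/\Gamma)$.

*The remaining steps.* Put $\omega=\min_i(1-\lambda_i/\lambda_{i+1})$ and $H_k=\sum_{j<k}h_j$. Let $k>n^2$, and assume inductively that $\sum_{j<k}\varepsilon_j\le\eta_1$, where $\eta_1\le\eta_0$ is a small constant. By (13), $x_k=\bar x_k(\mathbf 1+O(\eta_1))$. Since $(1+hz_i)/(1+hz_{i+1})\le1-\omega h$, we obtain
$$t(g_k)\le2\kappa R\,e^{-\omega H_k}.\tag{15}$$
Lemma 6(a) then gives $\varepsilon_k\le C(h_k/\mu_k)e^{-2\omega H_k}$.

Let $\tau=1/(\Gamma-1)$. The conditions on $\mu_k$ imply $1+1/\mu_{k+1}\le(1+1/\mu_k)(1+\tau h_k)$. Therefore
$$1/\mu_k\le(1+1/\mu_0)e^{\tau H_k}-1\le(1/\mu_0+\tau H_k)e^{\tau H_k}.$$
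For $\tau\le\omega$, using $h_k\le1$, we get
$$\sum_k\frac{h_k}{\mu_k}e^{-2\omega H_k}\le\frac C\Gamma\sum_kh_ke^{-\omega H_k/2}\le\frac{C'}\Gamma .$$
This closes the induction for large $\Gamma$, and proves that $\sum_k\varepsilon_k=O(1/\Gamma)$.

The bound on $\zeta_k$ now follows from (13). Since $H_k\ge kh_0$, (15) and Lemma 6(a) give alignment. They also show that the first component of $x_k$ dominates, so (13) gives the stated limit.

*Nonquadratic functions.* We must bound the second term in (12). Let $\pi_k=\prod_{j<k}\mu_j/(1+\mu_j)$. In both inductions above, $x_k$ is componentwise comparable to $\bar x_k$. Moreover,
$$\|\bar x_k\|\le\pi_k\|x_0\|,\qquad\min_i|\bar x_{k,i}|\ge\pi_k\kappa^{-k}\|x_0\|/R,\qquad\mu_k\ge2^{-k}\mu_0 .$$
Hence, for every $\nu$, that term is at most $C_fh_0^{-n}(2\kappa)^k\pi_k\|x_0\|$, where $C_f$ also depends on $f$. Because $\mu_k\to0$, the series $\sum_k(2\kappa)^k\pi_k$ converges. We choose $\delta$ so that these terms have sum at most $h_0$. Since $h_0\le h_k$ and $h_0=O(1/\Gamma)$, all the preceding estimates remain valid. □

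## 6 Global superlinear convergence

Theorem 5 needs a simple spectrum, a large parameter $\Gamma$, and a suitable starting point. The following algorithm meets these requirements without any information on $f$. Let $\{\Gamma_\ell\}$ be a sequence in which every integer greater than one occurs infinitely often, such as $2,2,3,2,3,4,\dots$

> **Restarted Regularized Rosenbrock (RRR) Algorithm**
>
> *Data.* Any point and any frame.
>
> *Step 0.* Multiply the variables by independent factors, uniformly distributed in $[1,2]$, and work in the new variables.
>
> For $\ell=1,2,\dots$ perform the following *run*, with $\Gamma=\Gamma_\ell$.
>
> *Step 1.* Make an exact line search along a uniformly distributed random direction, and call the result $x_0$.
>
> *Step 2.* For $k=0,1,\dots$ make a major step with $\mu_k=\Gamma(1-1/\Gamma)^k$. If $k\ge1$ and $\|s_k\|>\Gamma\mu_{k-1}\|s_{k-1}\|$, end the run and start the next one from the current point and frame.

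**Theorem 7** *Let $f$ satisfy Assumption 1. For any starting point and frame, with probability one, Algorithm RRR makes only finitely many runs. In the last run $x_k\to x^*$, and*
$$\|x_{k+1}-x^*\|\le C\theta^k\|x_k-x^*\|\qquad\text{for all }k,$$
*for some random constants $C<\infty$ and $\theta<1$. In particular, the convergence is Q-superlinear.*

*Proof* *Scaling.* Step 0 replaces the Hessian $A$, written in the original variables, by $SAS$ with $S$ diagonal. The discriminant of the characteristic polynomial of $SAS$ is a polynomial in the entries of $S$. It does not vanish identically. Indeed, for $S=\operatorname{diag}(K,\dots,K^n)$ with $K^2>\kappa$, the Courant–Fischer theorem places the eigenvalues in the disjoint intervals $[\lambda_1K^{2i},\lambda_nK^{2i}]$. So the new spectrum is simple almost surely. We condition on $S$ and return to the conventions of Sect. 2.

*Progress between runs.* No step increases $f$. Let $L$ be a Lipschitz constant of $\nabla f$ on the initial level set. Step 1 decreases $f$ by at least $\|\nabla f\|^2/(2nL)$ in expectation. By strong convexity, this is a fixed fraction of the optimality gap. Hence, almost surely on the event that there are infinitely many runs, their starting points tend to $0$.

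*Effect of Step 1.* We claim that there is $R$ such that, from every sufficiently small $x\ne0$, Step 1 produces with probability at least $1/2$ a point $x_0\ne0$ with $\min_i|x_{0,i}|\ge\|x_0\|/R$.

Consider first the quadratic model, with $\|x\|=1$ and search direction $d$. Then
$$x_{0,i}=\frac{x_i\,d^TAd-d_i\,d^TAx}{d^TAd}.$$
The numerator is a nonzero polynomial in $d$. If $x_i\neq0$, this is seen by taking $d\neq0$ with $d_i=0$. If $x_i=0$, it is a product of two nonzero linear forms. Thus $\min_i|x_{0,i}|>0$ almost surely.

The sets $\{x:\Pr(\min_i|x_{0,i}|>1/l)>1/2\}$, $l=1,2,\dots$, are open by Fatou's lemma. They increase with $l$ and cover the unit sphere, so one of them is the whole sphere. For general $f$, the point $x_0$ differs from that of the quadratic model by $O(\|x\|^2)$, uniformly in $d$, and $\|x_0\|=O(\|x\|)$. This proves the claim.

*Some run never ends.* Under the hypotheses of Theorem 5, (13) gives $\|s_k\|\le C\|g_k\|\le C'\mu_{k-1}\|s_{k-1}\|$, where $C'$ depends only on $A$ and $R$. Fix an integer $\Gamma\ge\max(\Gamma_0,C')$. Whenever a run with this parameter starts close enough to $0$, it has conditional probability at least $1/2$ of never ending. (A run that starts at $0$ never ends.) If there were infinitely many runs, there would be infinitely many such trials, and all would fail. This event has probability zero.

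*The last run.* Here $\|s_{k+1}\|\le\Gamma\mu_k\|s_k\|$ for all $k$, so $\{x_k\}$ converges. The line search equations give $\|\nabla f(x_k)\|=O(\|s_k\|)$, so the limit is $0$. Finally,
$$\|x_{k+1}\|\le\sum_{j>k}\|s_j\|=O(\mu_k\|s_k\|),$$
and $\|s_k\|=O(\|x_k\|)$ because $f(x_{k+1})\le f(x_k)$. This proves the assertion with $\theta=1-1/\Gamma$. Returning to the original variables only changes $C$. □

## 7 Rosenbrock method with several sweeps per rotation

The constants of Sects. 5 and 6 depend on the Hessian. We now show that, on quadratics, the rotation can also reduce the dependence on the condition number to a polylogarithmic one.

A major step with parameters $(\mu,m)$ makes $m$ sweeps of exact line searches on
$$y\mapsto f(y)+\frac\mu2\|y-x\|^2,$$
starting at $y=x$ and using the same frame. It then applies (1) to the total displacement. For $m=1$ this is the step of Sect. 2. For $m>1$ a single line search may increase $f$, but all points satisfy the nonmonotone condition $f(y)\le f(x)-\frac\mu2\|y-x\|^2$.

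**Theorem 8** *Let $f(x)=\frac12x^TAx$ and $x_0\ne0$, and let $N\ge2n$ satisfy*
$$1\le\lambda_1,\qquad\lambda_n\le N,\qquad\lambda_{i+1}-\lambda_i\ge1/N,\qquad\min_i|x_{0,i}|\ge\|x_0\|/N .$$
*For suitable absolute constants $C_1,C_2$, put*
$$T=\lceil C_1n^2\log N\rceil,\quad K=T\lceil\log_22N\rceil,\quad m=\lceil C_2nK\log N\rceil,\quad\mu_k=2N\,2^{-\lfloor k/T\rfloor}.$$
*From any initial frame, make $K$ major steps with parameters $(\mu_k,m)$, and then make sweeps with $\mu=0$ in the frame $D_K$. For every $\varepsilon\in(0,1)$, a point with $f\le\varepsilon f(x_0)$ is reached within*
$$O\big(n^5\log^5N+n\log(1/\varepsilon)\big)$$
*sweeps.*

*Proof* All constants are absolute. Note that $1/2<\mu_k\le2N$ for $k\le K$, and that $\mu_K\le1$.

*Good frames.* Call a frame $D$ *good for $\mu$* if $D^T(A+\mu I)D$, scaled symmetrically to unit diagonal, is a matrix $B$ with eigenvalues in $[1/18,18]$. In the scaled variables, a sweep with steps $\sigma$ decreases the regularized objective by $\frac12\|\sigma\|^2$. It leaves the gradient $B_u\sigma$, where $B_u$ is the strictly upper triangular part of $B$. Since $\|B_u\|^2\le\|B\|_F^2=O(n)$, the remaining gap is $O(n)$ times the decrease. So each sweep in a good frame multiplies the gap by at most $1-c/n$.

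Every frame is good for $\mu\ge N$. For general $\mu$, call $j$ a *cut* if $\lambda_{j+1}+\mu\ge(1+1/n)(\lambda_j+\mu)$. We claim that $D$ is good for $\mu$ if
$$\|P^j-\Pi^j\|\le1/(2N)\qquad\text{for every cut }j.\tag{16}$$

The cuts split the indices into blocks. Let $\beta_i$ be the smallest value of $\lambda_l+\mu$ in the block of $i$, and let $\Sigma=\operatorname{diag}(\beta_i)$. Then $\Sigma\preceq A+\mu I\preceq e\Sigma$. Moreover,
$$\Sigma-D\Sigma D^T=\sum_{\text{cuts }j}(\beta_{j+1}-\beta_j)(P^j-\Pi^j),$$
and this matrix has norm at most $1/2\le\beta_1/2$. Hence $\frac23\Sigma\preceq D^T(A+\mu I)D\preceq2e\Sigma$, and the scaled eigenvalues lie in $[1/9,9]$. This proves the claim. If $\mu\le1$, then $A\preceq A+\mu I\preceq2A$, so the frame is also good for $0$.

*The exact sequence.* Let $\bar x_k$ be given by (10), and put $\bar g_k=A\bar x_k$ and $\bar s_k=\bar x_{k+1}-\bar x_k=-\bar g_{k+1}/\mu_k$. Fix $T\le k\le K$ and a cut $j$ for $\mu_k$. Then
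$$\bar S=(\bar s_{k-1},\dots,\bar s_{k-j})=-\operatorname{diag}(\bar g_k)\,V,$$
where column $i$ of $V$ lists the values at $\lambda_1,\dots,\lambda_n$ of the polynomial $\mu_{k-i}^{-1}\prod_{l=1}^{i-1}(1+\lambda/\mu_{k-l})$.

These polynomials have degrees $0,\dots,j-1$. So the range of $\bar S$ is the graph of the matrix
$$G_{li}=\frac{\bar g_{k,l}}{\bar g_{k,i}}\,L_i(\lambda_l),\qquad i\le j<l,$$
where $L_i$ are the Lagrange polynomials of $\lambda_1,\dots,\lambda_j$. We have $|L_i(\lambda_l)|\le N^{2n}$.

The ratio $|\bar g_{p,l}/\bar g_{p,i}|$ is at most $N^2$ for $p=0$, and it decreases with $p$. For $k-T\le p<k$ we have $\mu_p\le2\mu_k$. Since $j$ is a cut, each of these $T$ steps divides the ratio by at least $1+1/(2n)$. Thus, for large $C_1$,
$$\|G\|\le nN^{2n+2}\Big(1+\frac1{2n}\Big)^{-T}\le\frac1{4N}.$$

The entries of $V$ are at most $N^{O(n)}$. Its leading $j\times j$ minor is a Vandermonde determinant times the product of the leading coefficients, so it is at least $N^{-O(n^2)}$. Also $|\bar g_{k,i}|\ge N^{-1}(1+2N)^{-K}\|x_0\|$ and $K\ge n^2$. Therefore the smallest singular value of $\bar S$ is at least $N^{-C_3K}\|x_0\|$, with $C_3$ independent of $C_2$.

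*The computed sequence.* We prove by induction that $D_k$ is good for $\mu_k$. This is clear for $k<T$. Let $T\le k\le K$, and assume it for all earlier steps $p$. Then $x_{p+1}$ is within $\sqrt N(1-c/n)^{m/2}\|x_p\|$ of the exact proximal point of $x_p$. Moreover $\|x_p\|\le\sqrt N\|x_0\|$, because $f(x_p)\le f(x_0)$. The proximal map is nonexpansive, so
$$\|x_p-\bar x_p\|\le KN(1-c/n)^{m/2}\|x_0\|\qquad(p\le k).$$

For large $C_2$, the matrix $(s_{k-1},\dots,s_{k-j})$ therefore differs from $\bar S$ by at most $1/(4N)$ times the smallest singular value of $\bar S$. It then has full rank, and the projectors onto the two ranges differ by at most $1/(4N)$. With (2) and the bound on $G$, this gives (16) and completes the induction.

In particular $D_K$ is good for $0$. The first phase takes $Km=O(n^5\log^5N)$ sweeps, and the second takes $O(n\log(1/\varepsilon))$. □

**Remark 9** The rotation is essential in Theorem 8. In the original variables, let the first eigenvector be $(1,\dots,1)/\sqrt n$, with $\lambda_1=1$, and let the other eigenvalues be equally spaced in $[N/2,N]$. Let $x_0$ have component $1$ on the first eigenvector and $(nN)^{-1/2}$ on the others. The hypotheses of the theorem hold, and $f(x_0)\le1$.

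Every diagonal entry of the Hessian is at least $N/4$. So every chord of the level set $\{f\le f(x_0)\}$ parallel to a coordinate axis has length at most $2\sqrt{8/N}$. To reach $f\le f(x_0)/8$, one must travel a distance of at least $1/2$. Hence any method that moves along the coordinate axes and stays in this level set needs at least $\sqrt N/12$ line searches. This covers the scheme above without rotation, and the nonmonotone coordinate search of [8] with any memory. □

## 8 Concluding remarks and future work

In the settings of Theorems 3–5, Rosenbrock's rotation does find the principal axes, and the resulting convergence is superlinear. Theorem 7 makes the superlinear rate global for all strongly convex functions with locally Lipschitz Hessian, and Theorem 8 quantifies the gain on ill-conditioned quadratics.

The results are theoretical and we report no experiments. Theorem 7 gives no bound on the time of the last restart. The bound of Theorem 8 is not competitive with direct interpolation of a quadratic, and its purpose is to measure the effect of the rotation.

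Three questions remain open:

- whether the unmodified method converges superlinearly from almost every start when $n\ge3$;
- whether a bound polylogarithmic in $\kappa$ holds in every dimension with one sweep per rotation;
- which inexact line searches of the type used in [8] preserve alignment. The proofs of Theorems 4 and 5 use the line searches only through (3), so they already tolerate residuals of order $\|x_k-x^*\|^2$.
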